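# Measure Again: Approximating Long-Run Values Is EXPTIME-Complete for POMDPs with Repeatable Tests that Separate States

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite partially observable Markov decision processes (POMDPs) in which the agent can pay for tests of the current state, and can repeat them before it acts again. Tests may be noisy and incomplete. We require only that they *separate* states: any two states give different outcome distributions under some test. The long-run average value of a general POMDP cannot be approximated by any algorithm. We show that with separating tests it can be approximated in exponential time, whatever their positive costs. The proof rests on a separation theorem, which expresses the value as a stopping problem in the fully observed MDP.

We then classify all sensors that read each state variable through a fixed finite channel. For fixed cost and accuracy, approximation takes quasi-polynomial time, is EXPTIME-complete, or is undecidable, according to a simple condition on the channel. For noiseless measurements and discounted rewards, we reduce the loss bound of the act-then-measure heuristic by any factor $k$ in time $|A|^k$ times a polynomial. This exponent is optimal for two actions under the strong exponential time hypothesis.

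## 1 Introduction

Inspections and medical tests cost money, so an agent that relies on them must decide when to use them. Active measure models describe this choice (Hansen 1994; Bellinger et al. 2021). The best understood case is the *action-contingent noiselessly observable MDP* (ACNO-MDP; Nam, Fleming, and Brunskill 2021), where paying $c$ reveals the state exactly.

For this case, Krale, Simão, and Jansen (2023) proposed the *act-then-measure* (ATM) heuristic. It takes control actions from the fully observed MDP and then decides whether to measure, and they bound its loss by $c$ per step. Their motivation is that the option to measure should make planning easier than in general POMDPs. They leave noisy and incomplete measurements as future work.

Noise changes the problem considerably. A doubtful inspection can be repeated, but repetition may never give certainty, and over a long horizon even a small error rate can lead to irreversible damage. For general POMDPs, such small probabilities make the long-run value impossible to approximate (Madani, Hanks, and Condon 2003). Recent positive results for this value assume that the state is sometimes revealed exactly (Asadi, Chatterjee, and Lurie 2026) or that beliefs reset (Chatterjee et al. 2026). We therefore ask: *is the option to measure enough to make long-run planning computable, when measurements are noisy?*

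In this paper, we show that it is, provided that tests separate states and can be repeated while the state stays fixed. We need no assumption on the dynamics. A single test with two outcomes suffices, if its bias differs from state to state.

**Contributions.** We prove: 1) a separation theorem for the long-run value under repeatable separating tests, 2) an exponential-time approximation algorithm for that value, 3) a trichotomy for sensors that read each state variable through a fixed channel, which includes a matching hardness result, and 4) a trade-off between loss and planning time for discounted ACNO-MDPs, which is tight for two actions under the strong exponential time hypothesis (SETH).

## 2 Background

We first define the model, then collect the tools we use and the limits of existing guarantees.

### 2.1 Active Measure POMDPs

A model $\mathcal M$ has finite nonempty sets of states $S$, *control actions* $A$, *tests* $M$ and outcomes $\Omega$, and a known initial state $s_0$.

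- In state $s$, control action $a$ gives reward $R(s,a)\in[0,1]$. It produces a next state and a free observation with probability $P(s',o\mid s,a)$. We write $P(s'\mid s,a)$ for the marginal.
- Test $m$ costs $c_m>0$, leaves the state unchanged, and gives an independent outcome with law $W_m(\cdot\mid s)$.

We write $c_{\min}$ and $c_{\max}$ for the extreme costs. All numbers are rationals in binary, and $\|\mathcal M\|$ is the input length. An ACNO-MDP has no free observations and one test, whose outcome is the state.

A *move* is an element $x\in A\cup M$. Let $D_{x,o}(s,s')$ be the probability that move $x$ in state $s$ gives outcome $o$ and next state $s'$. Let $p$ be the smallest positive entry of these matrices.

A policy chooses moves, possibly at random, from earlier moves and outcomes. It must play infinitely many control actions almost surely. It sees rewards only if they are part of the free observation.

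Step $t$ consists of the control action $a_t$, taken in state $s_t$, and the tests that follow it. Any tests before $a_0$ count towards step $0$. The scalarized reward $\tilde r_t$ is $R(s_t,a_t)$ minus the cost of the tests in step $t$. We define

$$Y_T=\sum_{t<T}\tilde r_t,\qquad v(\pi)=\liminf_{T\to\infty}\frac{\mathbb E_\pi Y_T}{T},\qquad v^*=\sup_\pi v(\pi).$$

Since the agent need not test, $v^*\in[0,1]$.

The tests are **separating** if

$$\Delta=\min_{s\ne s'}\max_{m,o}\,|W_m(o\mid s)-W_m(o\mid s')|>0,$$

where $\Delta=1$ if $|S|=1$. In that case, the agent can run every test $n$ times and pick the state closest to the observed frequencies in maximum norm. By Hoeffding's inequality, this estimate is wrong with probability at most

$$2|M||\Omega|\,e^{-n\Delta^2/2}.\tag{1}$$

### 2.2 Controllers and Routines

A *controller* has a finite set of nodes. Node $q$ plays a move $x(q)$ and, on outcome $o$, passes to node $\mathrm{next}(q,o)$. This defines a finite Markov chain on pairs $(s,q)$.

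For a recurrent class $Z$ of this chain, let $f(Z)$ be the stationary probability of playing a control action. If $f(Z)>0$, we call $Z$ a **routine**. Its *gain* $g(Z)\le1$ is the stationary mean of reward minus cost per move, divided by $f(Z)$. By the ergodic theorem, $Y_T/T\to g(Z)$ almost surely from any pair in $Z$.

We use the following result about ordinary POMDPs.

**Fact 1** (Rosenberg, Solan, and Vieille 2002; Venel and Ziliotto 2016; Chatterjee, Saona, and Ziliotto 2022). *In a finite POMDP with a given initial state, the optimal expected average reward over $n$ stages converges as $n\to\infty$. The limit is the supremum of the long-run average rewards of controllers.*

We also use two standard facts about finite MDPs (Puterman 1994, Chapters 8 and 9). First, optimal long-run average rewards can be computed by linear programming. Second, a communicating MDP has a constant optimal gain $\phi$, and some function $h$ satisfies

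$$\phi+h(y)=\max_\sigma\Big[r(y,\sigma)+\sum_{y'}\Pr(y'\mid y,\sigma)\,h(y')\Big].\tag{2}$$

### 2.3 Limits of Existing Guarantees

**The ATM bound relies on certainty.** Its proof compares with an agent that learns the exact state in every step. With noisy tests, the distance to the fully observed value can be as large as possible at every positive cost (Example 1).

**Fact 1 gives no algorithm.** Enumerating controllers gives lower bounds, but no rule for when to stop. Indeed, fix $\zeta\in(0,1/2)$. It is undecidable whether a probabilistic automaton accepts some word with probability at least $1-\zeta$, or accepts every word with probability at most $\zeta$ (Condon and Lipton 1989; Madani, Hanks, and Condon 2003; see also Rote 2024).

## 3 A Separation Theorem

Let $g(s)$ be the supremum of $0$ and the gains of all routines that visit state $s$. Let $u$ be the least function on $S$ with

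$$u(s)\ge g(s)\quad\text{and}\quad u(s)\ge\sum_{s'}P(s'\mid s,a)\,u(s')\quad\text{for all }s,a.\tag{3}$$

Thus $u$ is the value of the *fully observed* MDP in which the agent may stop at any state $s$ and collect $g(s)$. Value iteration started from $g$ increases to $u$, so policies that stop within a bounded number of steps come arbitrarily close to it.

**Theorem 1.** *If the tests are separating, then $v^*=u(s_0)$. This number is also the limit of the optimal value of $(1-\gamma)\,\mathbb E\sum_t\gamma^t\tilde r_t$ as $\gamma\uparrow1$.*

Intuitively, the principle behind ATM is exact until the agent settles into a routine. Up to then, it may choose control actions as if it saw the state. Noise and cost matter only through $g$.

*Proof.* Fix $\varepsilon>0$.

*Upper bound.* Consider the ordinary POMDP whose actions are the moves, with rewards

$$\rho(s,a)=R(s,a)-u(s)-\varepsilon,\qquad \rho(s,m)=-c_m.$$

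Let $Z$ be a recurrent class of a controller, and put $f=f(Z)$. The mean of $\rho$ on $Z$ is at most $f-c_{\min}(1-f)$. If $f>0$, it is also at most $-\varepsilon f$, because $u\ge g(Z)$ on the states of $Z$.

Set $f_0=c_{\min}/(2+2c_{\min})$. We use the first bound when $f\le f_0$ and the second otherwise. The mean is then at most $-\min(c_{\min}/2,\ \varepsilon f_0)$, whatever the controller. By Fact 1, there is an $n$ such that every policy, from every state, has expected $\rho$-sum at most $0$ over $n$ moves.

Now fix a policy $\pi$ of $\mathcal M$ and a horizon $T\ge1$. Let $\tau$ be the index of the move that plays $a_T$. If $\mathbb E\tau=\infty$, then $\mathbb EY_T=-\infty$, so assume $\mathbb E\tau<\infty$.

Cut the moves into blocks of length $n$. Given the complete past, including hidden states, each block has expected $\rho$-sum at most $0$. The past also determines whether $a_T$ was played before the block began. Hence the blocks up to and including the one containing move $\tau$ have total expected $\rho$-sum at most $0$. Removing the at most $n$ moves from $\tau$ onwards gives

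$$\mathbb EY_T\le\sum_{t<T}\big(\mathbb E\,u(s_t)+\varepsilon\big)+n\|\rho\|_\infty\le T\big(u(s_0)+\varepsilon\big)+n\|\rho\|_\infty.\tag{4}$$

The last step uses (3). Thus $v^*\le u(s_0)+\varepsilon$.

*Lower bound.* Choose a policy of the fully observed MDP that stops within $j$ steps and collects at least $u(s_0)-\varepsilon$ in expectation. For each $s$ with $g(s)>0$, choose a routine $Z_s$ with gain at least $g(s)-\varepsilon$, and a pair $(s,q_s)\in Z_s$. Let $\Lambda\ge1$ exceed every $1/f(Z_s)$. Then fix $\eta>0$.

The agent follows the stopping policy using estimated states. By (1), finitely many tests make all estimates correct with probability at least $1-\eta$. When it stops with estimate $s$, it starts the controller of $Z_s$ at node $q_s$. If $g(s)=0$, it simply stops testing.

After a wrong estimate, the controller might test forever, so we add a safeguard. Suppose the controller's number of tests is about to exceed $\Lambda_0$ plus $\Lambda$ times its number of control actions. Then the agent abandons it and never tests again. This gives a valid policy, with $Y_T/T\ge-c_{\max}\Lambda-o(1)$ uniformly over all paths.

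Inside $Z_s$, the ratio of tests to control actions converges almost surely to a number below $\Lambda$. So for large $\Lambda_0$, a correctly started controller is abandoned with probability at most $\eta$. Fatou's lemma gives

$$v(\pi)\ge u(s_0)-2\varepsilon-2\eta(1+c_{\max}\Lambda).$$

Letting $\eta\to0$ and then $\varepsilon\to0$ proves $v^*=u(s_0)$.

*Discounting.* Apply (4) and the policies just constructed to the identity

$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\tilde r_t=(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}\,\mathbb EY_T.\qquad\square$$

**Example 1.** Take states *left* (initial), *right* and an absorbing trap without reward. The two control actions name *left* or *right*. Naming the current state earns $1$ and leads to *left* or *right* with equal probability. A mistake leads to the trap. The test reports the true state with probability $0.98$ and each other state with probability $0.01$.

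Every finite sequence of outcomes is possible in both *left* and *right*. So after each correct action, a controller's next action is wrong with positive probability, and every routine lies in the trap. By Theorem 1, $v^*=0$ at every positive cost. The fully observed value is $1$.

## 4 An Exponential-Time Algorithm

It remains to approximate $g$, which is a supremum over controllers of unbounded size. We first find regions in which a wrong estimate can always be repaired. There, tests can imitate an occasional exact observation. We then solve the resulting problem with beliefs stored in floating point. Throughout this section, tests are separating. The lemmas are proved in Appendix A.

**Components.** A *rule* is a triple $(B,x,\psi)$, where $B\subseteq S$ is nonempty, $x$ is a move, and $\psi$ assigns to each outcome a set of states with

$$\psi(o)\supseteq\{s': D_{x,o}(s,s')>0\text{ for some }s\in B\}.$$

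An agent that is sure the state lies in $B$ can apply the rule, and is afterwards sure that it lies in $\psi(o)$. We call $B$ the *source* of the rule.

A set $\mathcal C$ of rules defines a graph. Its vertices are the pairs $(s,B)$, where $B$ is the source of a rule in $\mathcal C$ and $s\in B$. Each rule $(B,x,\psi)\in\mathcal C$ gives an edge from $(s,B)$ to $(s',\psi(o))$ whenever $D_{x,o}(s,s')>0$. A nonempty $\mathcal C$ is a **component** if every edge ends in a vertex and the graph is strongly connected.

**Lemma 1.** *The maximal components can be listed in time $2^{\mathrm{poly}(\|\mathcal M\|)}$. Each contains the idle rule $(B,m,o\mapsto B)$ for all its sources $B$ and all tests $m$. The function $u$ is constant on the states of a component.*

Connectivity is required of the pairs $(s,B)$, and not only of the sets $B$. An agent that acts on a wrong estimate therefore stays in the component and can still reach every vertex.

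**Periodic revelation.** Fix a maximal component $\mathcal C$, a target gain $\lambda\in[0,1]$ and an accuracy $\delta\in(0,1)$. Give moves the rewards

$$\rho_\lambda(s,a)=\frac{R(s,a)-\lambda}{1+c_{\max}},\qquad\rho_\lambda(s,m)=\frac{-c_m}{1+c_{\max}},$$

which lie in $[-1,1]$. Let $N=|S|2^{|S|}$, which bounds the number of vertices, and set

$$\eta=\frac{\delta p^N}{8},\qquad \ell=|M|\Big\lceil\frac{2}{\Delta^2}\Big\rceil\Big\lceil\log_2\frac{2|M||\Omega|}{\eta}\Big\rceil,\qquad k=\max\Big(N,\Big\lceil\frac{4\ell}{\delta}\Big\rceil\Big).\tag{5}$$

By (1), $\ell$ tests identify the state with error probability at most $\eta$. Although $\eta$ can be doubly exponentially small, $\ell$ and $k$ are at most $2^{\mathrm{poly}(\|\mathcal M\|,\log(1/\delta))}$.

A *plan for $B$* is a decision tree of depth $k$. It applies a rule $(B,x,\psi)\in\mathcal C$. After each outcome $o$ that is possible from $B$, it continues with a rule of $\mathcal C$ with source $\psi(o)$, and so on.

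Let $G$ be the fully observed MDP on the vertices of $\mathcal C$ whose actions at $(s,B)$ are the plans for $B$. An action leads to the vertex reached after the $k$ moves. Its reward is the expected average of $\rho_\lambda$ over these moves. A plan can follow a path in the graph and then use idle rules. Hence every vertex can be reached from every other in one action, with probability at least $p^N$. So $G$ is communicating, and we write $\phi(\mathcal C,\lambda)$ for its optimal gain.

**Lemma 2.**

1. *For every routine $Z$, some maximal component $\mathcal C$ contains its states and has the following property: for all $\lambda$, the mean of $\rho_\lambda$ on $Z$ is at most $\phi(\mathcal C,\lambda)$.*
2. *For every maximal component $\mathcal C$ and every $\lambda$, some controller has a recurrent class that visits only states of $\mathcal C$ and on which the mean of $\rho_\lambda$ is at least $\phi(\mathcal C,\lambda)-\delta$.*

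**Floating-point beliefs.** The plans are far too many to list. A uniform grid of beliefs is also too large, since doubly exponentially small probabilities can affect the gain. However, the gain is stable under small *relative* errors, so a few significant digits suffice.

**Lemma 3.** *For rational $\lambda$ and $\delta$, the number $\phi(\mathcal C,\lambda)$ can be computed to within $\delta$ in time exponential in a polynomial of $\|\mathcal M\|$ and the bit lengths of $\lambda$ and $\delta$.*

> **Algorithm 1.** Input: $\mathcal M$ and a rational $\varepsilon\in(0,1)$.
>
> 1. Set $\delta=\varepsilon c_{\min}/\big(4(1+c_{\min})(1+c_{\max})\big)$ and list the maximal components.
> 2. For each of them and each multiple $\lambda$ of $\varepsilon$ in $[0,1]$, compute $\phi(\mathcal C,\lambda)$ to within $\delta$. *Accept* $(\mathcal C,\lambda)$ if the result exceeds $2\delta$.
> 3. Let $\hat g(s)$ be the largest $\lambda$ accepted for a component containing state $s$, or $0$ if there is none.
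> 4. By linear programming, find the least solution $\hat u$ of (3) with $\hat g$ in place of $g$. Return $\hat u(s_0)$.

**Theorem 2.** *If the tests are separating, Algorithm 1 returns a number in $[v^*-2\varepsilon,\ v^*]$. Consequently, $v^*$ can be approximated to within $\varepsilon$ in time $2^{\mathrm{poly}(\|\mathcal M\|,\log(1/\varepsilon))}$.*

*Proof.* Suppose $(\mathcal C,\lambda)$ is accepted, so that $\phi(\mathcal C,\lambda)>\delta$. Lemma 2 gives a recurrent class on states of $\mathcal C$ where $\rho_\lambda$ has positive mean. This class is a routine with gain above $\lambda$. Hence $u>\lambda$ at one state of $\mathcal C$, and by Lemma 1 at all of them. Thus $\hat g\le u$, and therefore $\hat u\le u$.

Conversely, let $Z$ be a routine with $g(Z)\ge\varepsilon$. Let $\lambda$ be the largest multiple of $\varepsilon$ not exceeding $g(Z)-\varepsilon$. Since the gain is nonnegative, $f(Z)\ge c_{\min}(1-f(Z))$, that is, $f(Z)\ge c_{\min}/(1+c_{\min})$. So the mean of $\rho_\lambda$ on $Z$ is

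$$\frac{f(Z)\,(g(Z)-\lambda)}{1+c_{\max}}\ge4\delta.$$

By Lemma 2, $\lambda$ is accepted for a component containing the states of $Z$. Since also $\hat g\ge0$, we obtain $\hat g\ge g-2\varepsilon$. Then $\hat u+2\varepsilon$ satisfies (3), so $u\le\hat u+2\varepsilon$.

Theorem 1 now gives the first claim. For the second, run the algorithm with the largest power of two that is at most $\varepsilon/2$, and apply Lemmas 1 and 3. $\square$

## 5 The Complexity of a Sensor

We now determine when exponential time is needed.

### 5.1 A Trichotomy

Some noisy tests do give certainty after enough repetitions. These allow a faster method.

**Lemma 4.** *Suppose some testing procedure determines the state with certainty, at expected cost at most $\bar c$ from every state, where $\bar c$ is part of the input. Then $v^*$ can be approximated to within $\varepsilon$ in time $\|\mathcal M\|^{O(k)}$, where $k=\max(1,\lceil\bar c\,(1+1/c_{\min})/\varepsilon\rceil)$.*

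Fix a rational channel $K(\cdot\mid i)$ with finitely many outputs and a finite set $I$ of at least two input letters. A *$K$-instance* has state space $S=I^d$ for some $d$, no free observations, and one test. The test passes each of the $d$ state variables independently through $K$. Transitions and rewards are arbitrary and are given as explicit tables.

**Theorem 3.** *Fix $K$, a rational cost $c>0$ and an accuracy $\varepsilon\in(0,1/2)$. Consider the problem of approximating $v^*$ to within $\varepsilon$ on $K$-instances.*

1. *If no row of $K$ has its support contained in that of another row, the problem can be solved in time $\|\mathcal M\|^{O(\log\log\|\mathcal M\|)}$.*
2. *If there is such a containment, but all rows are distinct, the problem is EXPTIME-complete.*
3. *If two rows are equal, no algorithm solves the problem.*

For example, an erasure channel with erasure probability below $1$ falls under case 1. A channel that flips a bit with any rational probability in $(0,1/2)$ falls under case 2.

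*Proof of cases 1 and 3.* In case 1, each test excludes a given wrong value of a given variable with probability bounded below by a constant. There are $d(|I|-1)$ wrong values. By a union bound, $O(\log(d+1))$ tests in expectation exclude them all. Since $d\le\log_2|S|$, Lemma 4 gives the claim.

In case 3, encode the states of a probabilistic automaton using only the two letters with equal rows. Add a stop action, which leads from accepting states to an absorbing state with reward $1$, and from the others to an absorbing state with reward $0$. Encode these two states in the same way, and let all other rewards be $0$. Tests carry no information, so $v^*$ is the supremum of the acceptance probabilities. The result quoted in Section 2.3 applies.

*Proof of case 2.* The test is separating, so Theorem 2 gives the upper bound. For hardness, name two letters $0$ and $1$ so that every output possible for $0$ is also possible for $1$. Fix a rational $\zeta>0$ with $1-6\zeta>2\varepsilon$.

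Every language in EXPTIME is decided by an alternating Turing machine in polynomial space (Chandra, Kozen, and Stockmeyer 1981). Fix such a machine and an input. We assume that each non-halting state and symbol have two transitions, numbered $0$ and $1$, which may coincide.

By adding a clock and simulating each transition with a full sweep of the tape, we can ensure that every run makes exactly $H-1$ transitions, exactly $L$ of them universal. We take $2^{-L}\le\zeta$. By appending a counter, we can raise $H$ above any given exponential bound without changing $L$. Both numbers have polynomially many bits.

*Construction.* The agent simulates the machine in repeated *rounds*. A state has the following fields:

- the machine state and head position;
- a *guard*, which is either empty or holds one tape position and its symbol;
- a fair *coin*, redrawn after every control action;
- a *status*, which is *free*, *pending* or *lost*;
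- a *lamp*, which is on or off.

The reward is $1$ if the lamp is on and the guard is empty, and $0$ otherwise. There is also an absorbing dead state with reward $0$.

A control action $(\sigma,i)$ declares that the symbol under the head is $\sigma$ and selects transition $i$. In a non-halting machine state, it has these effects.

- If the guard holds the head position with a symbol other than $\sigma$, or if the head would leave the tape, the next state is dead. Otherwise, the selected transition updates the machine state, the head and, where relevant, the guard's symbol.
- If the transition is universal, a free status becomes lost when $i$ differs from the coin, and a pending status becomes lost with probability $3/4$.
- The lamp goes off with probability $\zeta/H$.

In a halting machine state, every control action starts a new round as follows.

- The new status is free if the old status is free and the machine accepts, or if the old status is pending and the old guard is empty. Otherwise it is pending.
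- The machine state and head are reset. The lamp is on exactly when the new status is free.
- The new guard is empty with probability $1-\zeta$. Otherwise it holds a uniformly random position with its initial symbol.

We start in an accepting state with free status. We write each field in the letters $0$ and $1$, with the empty guard written as all zeros. All unused strings are dead. Then $d$ is logarithmic, and the instance can be built in polynomial time.

*Accepted inputs.* The agent remembers the tape, declares truthfully, and follows a winning strategy at existential transitions. At each universal transition, it tests $n$ times and selects its estimate of the coin. Some $n=O(L)$ makes the error probability at most $\zeta4^{-L}/L$. We choose $H\ge cnL/\zeta$, so tests cost at most $\zeta$ per step.

Every simulated run accepts. Let $z_j$ be the probability that round $j$ starts as pending. Then $z_1=0$ and

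$$z_{j+1}\le\zeta4^{-L}+\big(1-(1-\zeta)4^{-L}\big)z_j.$$

By induction, $z_j\le\zeta/(1-\zeta)\le2\zeta$. A nonempty guard and the lamp going off each lose at most $\zeta$ more. Hence $v^*\ge1-5\zeta$.

*Rejected inputs.* We show that every routine $Z$ has gain at most $\zeta$. If $Z$ contains a dead state, it earns no reward. The same holds if no round starts in $Z$, because the lamp is then off throughout. So suppose that rounds recur in $Z$ and that it contains no dead state.

First, all declarations are truthful in rounds with an empty guard. Suppose not, and take a path in $Z$ from the transition that starts such a round to its first false declaration, made at position $j$. The starting transition could instead have placed the guard at $j$, with all other fields and the controller node unchanged. Let those fields evolve as on the original path. The two paths differ only by turning some letters $0$ into $1$, so the same test outcomes have positive probability. The controller then makes the same moves and reaches the dead state. This contradicts the fact that $Z$ is closed.

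Rounds with an empty guard are therefore true runs, with $H$ steps and $L$ universal transitions. Let $\alpha$ and $\beta$ be the long-run numbers, per step, of such rounds that start as free and as pending. Note that $\beta H\le1$.

Fix a winning strategy of the universal player. Each coin is drawn after the actions that determine the current configuration. So in a round with an empty guard, all $L$ relevant coins agree with that strategy with probability $2^{-L}$. In that event, the agent either deviates from a coin or reaches a rejecting state.

Consider now the status at the starts of rounds. By the last paragraph, it changes from free to pending at rate at least $2^{-L}\alpha$. It changes from pending to free at rate exactly $4^{-L}\beta$. These two rates are equal, so $\alpha\le2^{-L}\beta$. Reward is earned only in the rounds counted by $\alpha$, which gives

$$g(Z)\le\alpha H\le2^{-L}\le\zeta.$$

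By Theorem 1, $v^*\le\zeta$. Since $1-6\zeta>2\varepsilon$, an approximation to within $\varepsilon$ decides whether the input is accepted. $\square$

### 5.2 Noiseless Measurements

Finally, we return to discounted ACNO-MDPs, with cost $c$ and a rational discount factor $\gamma\in(0,1)$ given in binary. Let $V^*$ be the optimal value of $\mathbb E\sum_t\gamma^t\tilde r_t$. The loss bound of Krale, Simão, and Jansen (2023) is $c/(1-\gamma)$. We determine the time needed to improve it by a factor $k$.

SETH (Impagliazzo and Paturi 2001) implies that, for every $\delta>0$, satisfiability of CNF formulas in $n$ variables cannot be decided in time $2^{(1-\delta)n}$ times a polynomial in the formula size.

**Theorem 4.** *For a discounted ACNO-MDP with $|A|\ge2$ and any integer $k\ge1$, one can compute, in time $|A|^k\,\mathrm{poly}(\|\mathcal M\|,k)$, a policy and its value $V$ such that*

$$V^*-\frac{c}{k(1-\gamma)}\le V\le V^*.\tag{6}$$

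*Under SETH, for any fixed rational $c>0$ and any $\delta>0$, no algorithm finds a number satisfying (6) for all $k$ and all two-action instances in time $2^{(1-\delta)k}\,\mathrm{poly}(\|\mathcal M\|,k)$.*

The proof is in Appendix A.

### 5.3 Discussion

**Statistical information is enough for computability.** Theorem 2 allows irreversible dynamics and tests that never exclude any state.

**Efficiency depends on certainty.** In Theorem 3, a channel that erases almost every letter admits a quasi-polynomial algorithm. A channel that very rarely flips a bit does not, by the time hierarchy theorem.

**Repetition is part of the assumption.** Theorems 1 to 3 use the agent's ability to test many times while the state stays fixed. They make no claim about models that allow only one noisy reading per step.

## 6 Related Work

The closest result is that of Asadi, Chatterjee, and Lurie (2026). They prove EXPTIME-completeness for approximating long-run values of *revealing* POMDPs (Belly et al. 2025), where each step announces the exact state with positive probability. They also compute values of end components of belief supports, and then solve a problem in which the agent commits to one of them. Our algorithm shares this outline, which goes back to end-component methods for MDPs (de Alfaro 1997). Their analysis uses exact revelations, which our model may lack entirely. Their model does not need repeated tests, so neither class contains the other.

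Other positive results assume a Doeblin condition (Chatterjee et al. 2026), treat reachability in posterior-deterministic models (Fijalkow et al. 2026), or concern finite horizons (Golowich, Moitra, and Rohatgi 2023).

For noiseless measurements, Hansen (1994) proposed limiting the number of consecutive unmeasured steps. Kapoor and Nair (2025) bound the loss of allowing $k-1$ such steps by $\gamma^{k-1}c/(1-\gamma)$. Theorem 4 uses the same truncation, with a bound whose improvement over ATM persists as $\gamma\uparrow1$. Its lower bound adapts the random-clause reduction of Papadimitriou and Tsitsiklis (1987).

Several proof devices are also borrowed. Stability under relative errors in transition probabilities is known for Markov chains (O'Cinneide 1993) and stochastic games (Solan 2003). Checking a simulation at a hidden tape position goes back to Reif (1984). Letting two very unlikely events compete appears in Condon and Lipton (1989), who credit Freivalds.

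## 7 Conclusion

We showed that repeatable tests that separate states make the long-run value of any finite POMDP approximable in exponential time. The value is that of a fully observed stopping problem, which identifies the part of the act-then-measure principle that survives noise. For sensors that read each variable through a fixed channel, we determined when the problem is quasi-polynomial, EXPTIME-complete or undecidable.

Our algorithm is meant to settle complexity, and we have not evaluated it empirically. A practical version could generate components and beliefs only when needed. Another open direction is to learn near-optimal routines when the dynamics and the test accuracies are unknown.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

There are at most $|A\cup M|\,2^{|S|(1+|\Omega|)}$ rules. Start with all of them, and consider their edges on the set of all pairs $(s,B)$ with $s\in B$. Call a rule with source $B$ *internal* if all pairs $(s,B)$ with $s\in B$, and all endpoints of the rule's edges, lie in one strongly connected class. Repeatedly delete a rule that is not internal, recomputing the classes each time. This takes exponential time. By induction, no rule of a component is ever deleted.

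At the end, group the remaining rules by their class. Let $U$ be the class of a nonempty group. Every pair in $U$ has an outgoing edge. This follows from strong connectivity if $|U|>1$, and from the group being nonempty otherwise. Any such edge belongs to an internal rule, so that rule is in the group and the edge stays in $U$. Hence the group has vertex set $U$ and is a component. Every component lies in one group, so the groups are exactly the maximal components.

An idle rule adds only self-loops. By maximality, it belongs to the maximal component containing its source.

Finally, take a vertex $(s,B)$ of a component at which $u(s)$ is smallest. An edge given by a test keeps $s$ fixed. For a rule with source $B$ and control action $a$, all successors of $s$ under $a$ are states of the component. By (3), they attain the same minimum. Strong connectivity shows that $u$ is constant. $\square$

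### A.2 Proof of Lemma 2

For a maximal component and a given $\lambda$, let $(\phi,h)$ solve (2) for $G$, and write $\mathrm{sp}(h)=\max h-\min h$. Apply (2) at a minimizer of $h$, with a plan that reaches a maximizer with probability at least $p^N$. This gives $\phi\ge-1+p^N\mathrm{sp}(h)$, so

$$\mathrm{sp}(h)\le2p^{-N}.\tag{7}$$

*Part 1.* Let $B_q=\{s:(s,q)\in Z\}$. To each node $q$ that occurs in $Z$, assign the triple

$$\big(B_q,\ x(q),\ o\mapsto B_{\mathrm{next}(q,o)}\big).$$

It is a rule because $Z$ is closed. The graph of these rules is the image of the transition graph of $Z$ under $(s,q)\mapsto(s,B_q)$. So they form a component. Let $\mathcal C$ be the maximal component that contains it.

From any $(s,q)\in Z$, the next $k$ moves of the controller follow a plan for $B_q$. By (2), their expected average reward is at most $\phi+h(s,B_q)-\mathbb E\,h(y')$, where $y'$ is the vertex reached. Now average over the stationary distribution of $Z$. The terms in $h$ cancel, which proves the claim.

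*Part 2.* Consider a controller that stores a source $B$ of $\mathcal C$ and repeats the following cycle.

1. Use $\ell$ tests to obtain an estimate $\hat s$. If it lies outside $B$, replace it by a fixed element of $B$.
2. Execute a plan that attains the maximum in (2) at $(\hat s,B)$, updating $B$ as its rules prescribe.

This requires finitely many nodes. Start it at a vertex of $\mathcal C$. A plan for $B$ is valid for every true state in $B$, so the true state always lies in the stored set, even after a wrong estimate.

Consider a cycle from vertex $y$ to vertex $y'$, and let $\bar r$ be the average reward of its $k$ plan moves. Given a correct estimate, $\bar r+h(y')-h(y)$ has expectation $\phi$. Otherwise, it is at least $-1-\mathrm{sp}(h)\ge\phi-4p^{-N}$, by (7).

Take any reachable recurrent class, and average over its stationary distribution at the starts of cycles. This gives

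$$\mathbb E\bar r\ge\phi-4\eta p^{-N}=\phi-\delta/2.$$

Each of the $\ell$ estimation moves has reward at least $-1$. So the mean reward on the class is at least

$$\frac{k(\phi-\delta/2)-\ell}{k+\ell}\ge\phi-\frac\delta2-\frac{2\ell}{k}\ge\phi-\delta.\qquad\square$$

### A.3 Proof of Lemma 3

Let $b=\lceil\log_2(8Nk/\delta)\rceil$, and put $\theta=1+2^{-b}$ and $\xi=k2^{-b}$. Then $\theta^k\le e^\xi$ and $N\xi\le\delta/8$. Let $\mathrm{rd}$ round each entry of a nonnegative vector down to $b+1$ significant binary digits, so that $w/\theta\le\mathrm{rd}(w)\le w$. Write $|w|$ for the sum of the entries, and $e_s$ for a unit row vector.

*A rounded MDP.* We define an MDP $\hat G$ whose states are triples $(i,B,w)$ with $0\le i<k$. We keep only those reachable from the triples $(0,B,e_s)$, where $(s,B)$ is a vertex of $\mathcal C$. The actions at $(i,B,w)$ are the rules $(B,x,\psi)\in\mathcal C$.

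Such a rule earns $\sum_sw(s)\rho_\lambda(s,x)/|w|$ and gives outcome $o$ with probability $|wD_{x,o}|/|w|$. Let $w'=\mathrm{rd}(wD_{x,o})$. If $i+1<k$, the next state is $(i+1,\psi(o),w')$. Otherwise, it is $(0,\psi(o),e_{s'})$ with probability $w'(s')/|w'|$.

Every nonzero entry of a reachable vector lies in $[(p/2)^k,1]$. Each entry therefore takes $O(2^bk\log(2/p))$ values. There are only $|S|$ entries, so $\hat G$ has exponential size, including the bit lengths of its probabilities. Its optimal gain can be computed in exponential time.

Now group the moves of $\hat G$ into blocks of length $k$. This gives an MDP $G'$ with the same states and actions as $G$. It has the same optimal gain as $\hat G$. Indeed, a deterministic stationary policy of $\hat G$ follows a plan in each block, and using past outcomes cannot improve on the optimal gain of an MDP.

*Comparing transitions.* Fix an initial vertex $(s,B)$, a plan, and possible outcomes $o_1,\dots,o_i$ with $i\le k$. Let $D_1,\dots,D_i$ be the corresponding matrices. Put $z_i=e_sD_1\cdots D_i$. Then $z_i(s')$ is the true probability of seeing these outcomes and arriving in $s'$.

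Let $w_0=e_s$ and $w_j=\mathrm{rd}(w_{j-1}D_j)$. Since the matrices are nonnegative, $\theta^{-i}z_i\le w_i\le z_i$. In particular, the same outcome sequences are possible in both models. The counterpart of $z_i(s')$ in $\hat G$ is

$$\frac{w_i(s')}{|w_i|}\prod_{j=1}^i\frac{|w_{j-1}D_j|}{|w_{j-1}|}=w_i(s')\prod_{j=1}^i\frac{|w_{j-1}D_j|}{|w_j|}.$$

Each factor in the last product lies in $[1,\theta]$. So this quantity is within a factor $e^{\pm\xi}$ of $z_i(s')$. Summing over outcomes, the transition probabilities of $G$ and $G'$ agree within a factor $e^{\pm\xi}$. Their rewards differ by at most $e^\xi-1$.

*Comparing gains.* The two MDPs have the same possible transitions, so both are communicating. In each, the optimal gain is the largest mean reward of a recurrent class of a deterministic stationary policy. These classes are the same in both.

By the Markov chain tree theorem, a stationary probability in such a class is proportional to a sum of products of fewer than $N$ transition probabilities. After normalization, the stationary distributions in $G$ and $G'$ therefore agree within a factor $e^{\pm2N\xi}$. Hence the optimal gains differ by at most

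$$(e^{2N\xi}-1)+(e^\xi-1)\le6N\xi\le\delta.\qquad\square$$

### A.4 Proof of Lemma 4

Let $\mathcal M_k$ be the variant of $\mathcal M$ that allows at most $k$ tests after each control action and none before the first. After every $k$-th move, it reveals the state and charges $\bar c$. Let $v_k$ be its long-run value. Any policy of $\mathcal M_k$ can be run in $\mathcal M$ using the given procedure, at no greater expected cost. So $v_k\le v^*$.

Conversely, take a policy $\pi$ of $\mathcal M$ with $v(\pi)\ge0$. Such policies suffice to approach $v^*$. In its first $T$ steps, $\pi$ makes at most $(T+o(T))/c_{\min}$ tests in expectation.

Run $\pi$ in $\mathcal M_k$ with one change. While the current state is known, because it is initial or has been revealed, draw the outcomes of the requested tests privately and do not perform them. Then each step has at most $k$ real tests. The expected charge for revelations is at most $\bar c\,(1+1/c_{\min})\,T/k+o(T)$. Hence $v_k\ge v^*-\varepsilon$.

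Pad each step of $\mathcal M_k$ to $k+1$ slots with dummy moves, which do not count towards revelations. The result is a fully observed MDP. Its state records the last revealed state, the moves and outcomes since then, and the slot. It has size $\|\mathcal M\|^{O(k)}$, and $v_k$ is $k+1$ times its optimal long-run average reward. $\square$

### A.5 Proof of Theorem 4

*Algorithm.* Add measurements to an optimal policy at steps $k-1,2k-1,\dots$, and ignore the added observations. The extra cost is at most

$$\frac{c\gamma^{k-1}}{1-\gamma^k}\le\frac{c}{k(1-\gamma)}.$$

It therefore suffices to optimize over policies that measure at least once in any $k$ consecutive steps. From a known state, such a policy chooses a word of $j\le k$ control actions and measures after the last. This is a discounted decision problem on $S$, in which a word of length $j$ has discount factor $\gamma^j$.

Its Bellman linear program has $|S|$ variables and at most $2|S||A|^k$ constraints, each of size $\mathrm{poly}(\|\mathcal M\|,k)$. The ellipsoid method solves it with $\mathrm{poly}(\|\mathcal M\|,k)$ passes over the constraints (Grötschel, Lovász, and Schrijver 1988). One more pass finds an optimal word for each state.

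*Lower bound.* Take a CNF formula with $n\ge c$ variables and $m$ clauses. The states are $s_0$, an absorbing dead state, and the triples (clause, variable index, satisfied so far). The two control actions assign a value to the current variable.

From $s_0$, we move to a uniformly random clause at index $1$. After index $n$, a satisfied clause is replaced by a fresh random clause, and an unsatisfied one leads to the dead state. The reward is $0$ in the dead state and $1$ elsewhere. Set $1-\gamma=1/(4n^2(m+1))$.

If the formula is satisfiable, repeating a satisfying assignment without measuring gives $(1-\gamma)V^*=1$.

Otherwise, fix a deterministic policy, which is no loss of generality. Round $j\ge0$ consists of the states at times $jn+1,\dots,jn+n$. Call it *blind* if its first state is not dead and none of its states is measured. The history before the clause is drawn determines whether the round is blind and, if so, which assignment is played. So a blind round ends in the dead state with probability at least $1/m$. The expected number of blind rounds is therefore at most $m$.

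Every other round $j$ either includes a measurement or spends $n\ge c$ steps in the dead state. Compared with earning $1$ in every step, it loses at least $c\gamma^{(j+1)n}$. Using $1-\gamma^n\le n(1-\gamma)$, we obtain

$$1-(1-\gamma)V^*\ge(1-\gamma)\,c\Big(\frac{\gamma^n}{1-\gamma^n}-m\Big)\ge c\Big(\frac1n-(1-\gamma)(m+1)\Big)>\frac{c}{n+1}.$$

Take $k=n+1$. A number $V$ satisfying (6) has $(1-\gamma)V\ge1-c/k$ exactly when the formula is satisfiable. An algorithm with the stated running time would thus decide satisfiability in time $2^{(1-\delta)n}\,\mathrm{poly}(n,m)$, contradicting SETH. $\square$
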